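# The effective jump height of the local linear M-smoother

Claude

*Autonomous unpublished manuscript*

**Abstract**

The local linear M-smoother is meant to preserve a jump by choosing between two local minima of its score, one for each side. We show that there can be a third, a ramp joining the two sides, and we determine what it costs. The setting is one jump of height $d$, smooth symmetric log-concave noise, and fitted slopes bounded by a large multiple of the reciprocal bandwidth. The sample size tends to infinity first, and then $d$. For a class of smooth spatial kernels, the mean squared error near the jump is that of the local constant M-smoother at a jump of height $\rho d$, where $\rho$ lies asymptotically between two explicit constants depending only on the kernel. Both constants equal $1/4$ for the Epanechnikov kernel and $(3-\sqrt3)/6$ for the biweight. For the kernel proportional to $(1-|u|)/(1+M|u|)$, both equal $1/2$ if $0<M<3$ and $1$ if $M>3$. The loss can therefore be removed by the choice of kernel alone.

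Key words: bridging fit, choice of kernel, edge preservation, local linear fit, M-estimation.

## 1 Introduction

In kernel regression the shape of the kernel usually matters little. It changes a constant in the risk, and the Epanechnikov kernel makes that constant smallest, see Fan and Gijbels (1996). This paper concerns an edge preserving smoother for which the kernel changes an exponent.

Chu et al. (1998) estimate a signal by the local minimizer of a redescending M-score that is nearest to the observation. Hillebrand and Müller (2006, 2007) give conditions for the consistency of such local constant smoothers, and prove that corners are preserved when the noise is bounded and smaller than the jump. Rue et al. (1997) replace the constant by a line and select the local minimizer with the nearest intercept. Hwang (2004) extends this to polynomials. According to Rue et al., the score near a jump of height $d$ has two local minimizers in the limit. The wrong one is selected with probability $q=P(\epsilon>d/2)$, so the mean squared error is $qd^2$ for every kernel.

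A line, however, can also cross from one level to the other. Stewart (1995, 1997) identified such *bridging fits* for robust estimators in computer vision. By evaluating limiting objective functions, he found that they can be the global optimum when the step is not large. At a high step they lose this competition. But the M-smoother does not compare the depths of its minima, so a shallow minimum counts as much as a deep one. This suggests our question: *how much of the height of a jump does the local linear M-smoother actually use?*

Under the conditions of Section 3, which include a bound on the slope and log-concave noise, the answer for a high jump and the Epanechnikov kernel is one quarter. With normal errors, the mean squared error in the jump region is $q^{1/16+o(1)}$, against $q^{1+o(1)}$ for the local constant fit. The ramp responsible is held in place by a corner of the jump, and it does most harm almost a full bandwidth away from the edge. We also give a simple kernel that uses the whole height.

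A related high contrast result is due to Arias-Castro et al. (2012). They show that the local polynomial Yaroslavsky filter attains an oracle rate when the noise is low enough. That filter solves one weighted least squares problem and has no competing minima. We know of no earlier result that identifies the harmful local minima of the M-score at a high jump or their dependence on the kernel.

Section 2 defines the estimator. Section 3 contains the general results, and Section 4 evaluates them for particular kernels. Section 5 discusses their scope.

## 2 Description of the estimator

We observe $Y_j=m(x_j)+\epsilon_j$ at $x_j=j/n$, $j=1,\dots,n$. The errors are iid with density $f$, and

$$m(x)=\mu(x)+d\,I(x>\tau),\qquad 0<\tau<1,\quad d>0.$$

With $K_h=h^{-1}K(\cdot/h)$ and $L_g=g^{-1}L(\cdot/g)$, the score of Rue et al. (1997) is

$$S(a,b;x_i)=-\sum_{j=1}^nK_h(x_i-x_j)\,L_g\{Y_j-a-b(x_i-x_j)\}.$$

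Two trivial kinds of local minimizer must be set aside. Lines that miss all the data have $S=0$. Also, if $L$ peaks at zero, every sufficiently steep line through $(x_i,Y_i)$ is a local minimizer.

We therefore fix a constant $B$. Let $\mathcal A_i$ be the closure of the set of intercepts of local minimizers with $S<0$ and $|b|<B/h$. The estimate $\hat m(x_i)$ is a point of $\mathcal A_i$ nearest to $Y_i$, or $Y_i$ itself if $\mathcal A_i$ is empty. Our lower bounds remain valid if $\mathcal A_i$ is enlarged, so they do not depend on these exclusions. The local constant M-smoother is defined in the same way from $S(a,0;x_i)$.

## 3 Theoretical results

We use the following assumptions.

**A1** The function $\mu$ is Lipschitz continuous. As $n\to\infty$ we have $h\to0$, $g\to0$ and $nhg^5\ge n^\delta$ for some $\delta>0$.

**A2** The kernel is a probability density $K(u)=(1-|u|)^k\omega(|u|)$ on $[-1,1]$, where $k\ge1$ and $\omega\in C^2[0,1]$ is positive. It has $K'<0$ on $(0,1)$. Either $K'(0)=0$, or $K$ is strictly convex on $[0,1]$.

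**A3** The kernel $L$ is a symmetric probability density supported on $[-1,1]$, with a Lipschitz second derivative on $\mathbb R$.

**A4** The density $f$ is symmetric, unimodal and twice continuously differentiable.

**A5** The density $f$ is positive and log-concave, $f''(0)<0$, and $f''>0$ outside a bounded set.

Normal and logistic errors satisfy **A4** and **A5**. Derivatives of $K$ at $1$ are taken from the left. The letters $c$ and $C$ denote positive constants. Put

$$e_i=\hat m(x_i)-m(x_i),\qquad \lambda_i=|x_i-\tau|/h,\qquad q(x)=P(\epsilon>x/2).$$

Let $R_n$ be the average of $\mathrm E[e_i^2]$ over the jump region $\{i:\lambda_i<1\}$.

### 3.1 A third local minimum

**Theorem 3.1.** Assume **A1**–**A4** and $f(0)>f(d/2)$. Suppose that $\psi(u)=-K'(u)/\{uK(u)\}$ is strictly increasing on $(0,1)$ and that $B$ is sufficiently large. For every $\eta>0$ there is a $\lambda_0>0$ such that, with probability tending to one, each $\mathcal A_i$ with $\lambda_i\le\lambda_0$ contains a point within $\eta$ of $\mu(x_i)+d/2$. Consequently,

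$$\liminf_{n\to\infty}\ \min_{\lambda_i\le\lambda_0}P\{|\hat m(x_i)-\mu(x_i)-d/2|\le3\eta\}\ge P(|\epsilon-d/2|\le\eta).$$

**Remark:** The theorem covers all kernels proportional to $(1-u^2)^k$, $k\ge1$, and does not require $d$ to be large. Its hypotheses are compatible with those of Rue et al. (1997), so the two-point limit in the proof of their Theorem 3.1 fails in general. That proof takes the limit with $b$ fixed, whereas the ramp has $b$ of order $1/h$.

**Proof:** We begin with facts that are also needed later. Reflecting both axes, we may suppose that $x_i\le\tau$. Set $u_j=(x_j-x_i)/h$ and

$$F_{ni}(\alpha,\beta)=-n^{-1}S\{m(x_i)+\alpha,-\beta/h;x_i\}=\frac1{nh}\sum_jK(u_j)L_g\{Y_j-m(x_i)-\alpha-\beta u_j\},$$

$$F_\lambda(\alpha,\beta)=\int_{-1}^\lambda K(u)f(\alpha+\beta u)\,du+\int_\lambda^1K(u)f(\alpha+\beta u-d)\,du .$$

For every compact $U\subset\mathbb R^2$ and all $\gamma,p>0$,

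$$P\Big\{\max_{\lambda_i<1}\|F_{ni}-F_{\lambda_i}\|_{C^2(U)}>\gamma\Big\}=O(n^{-p}).\tag{1}$$

To see this, consider a derivative of $F_{ni}$ of order $\nu\le2$. Its expectation is a Riemann sum involving $f^{(\nu)}*L_g$, and differs from the same derivative of $F_{\lambda_i}$ by $o(1)$ uniformly. Its summands are $O\{(nhg^3)^{-1}\}$ and its variance is $O\{(nhg^5)^{-1}\}$. Bernstein's inequality bounds the probability of a fixed deviation at one point by $2\exp(-cnhg^5)$. The Lipschitz constant in $(\alpha,\beta)$ is $O(g^{-4})=O(n)$, so a union bound over $i$ and a grid of polynomial size gives (1). Of **A2**, this uses only that $K$ is Lipschitz, symmetric and supported on $[-1,1]$.

Call a compact set $U\subset\{|\beta|<B\}$ a *trap* at $\lambda$ if $\max_UF_\lambda>\max_{\partial U}F_\lambda$. This property is open in $\lambda$. Suppose that $U$ is a trap at every point of a compact interval $\Lambda$. By (1), with probability tending to one, each $F_{ni}$ with $\lambda_i\in\Lambda$ has a positive local maximum at some $(\alpha_i^*,\beta_i^*)\in U$. The selection rule then gives

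$$|e_i-\epsilon_i|\le|\alpha_i^*-\epsilon_i|.\tag{2}$$

It remains to find a trap at $\lambda=0$ on which $|\alpha-d/2|\le\eta$. The function

$$H(z,\beta)=F_0(d/2+z,\beta)=\int_0^1K(u)\{f(\beta u-d/2+z)+f(\beta u-d/2-z)\}\,du$$

is even in $z$. We have $H(0,\beta)\le f(d/2)$ for $\beta\le0$, while $H(0,d)>f(d/2)$ and $H(0,\beta)\to0$ as $\beta\to\infty$. Hence the global maximizers of $H(0,\cdot)$ form a compact set $\mathcal B\subset(0,\infty)$. For $\beta\in\mathcal B$,

$$\int_0^1uK(u)f'(\beta u-d/2)\,du=0 .$$

The integrand is not identically zero, since $H(0,\beta)>f(d/2)$. It is nonnegative to the left of $v=d/(2\beta)$ and nonpositive to the right, so $0<v<1$. Integration by parts and the last display give

$$\tfrac12\beta H_{zz}(0,\beta)=K(0)f'(d/2)+\int_0^1\{\psi(u)-\psi(v)\}\,uK(u)f'(\beta u-d/2)\,du<0 .$$

Thus $H_{zz}<0$ on $\{|z|\le\gamma,\ \mathrm{dist}(\beta,\mathcal B)\le\gamma\}$ for small $\gamma\le\min(\eta,1)$. On this set $H$ attains its maximum only on $\{0\}\times\mathcal B$. The set is therefore a trap when $B>1+\max\mathcal B$, and (2) gives the last assertion. ∎

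### 3.2 The effective height

Consider a ramp that meets the true level at $u=-s$ and the other level at $u=t$. Its intercept is $ds/(s+t)$. We shall see that its score is approximately $G(s,t)/d$, where

$$G(s,t)=(s+t)\{K(s)+K(t)\}.$$

With subscripts denoting partial derivatives, define

$$\Gamma=\{(s,t)\in(0,1]^2:\ G>0,\ G_s=0,\ G_t\le0,\ G_{ss}\le0\},$$

$$\Gamma^\circ=\{(s,t)\in(0,1)^2:\ G_s=0,\ G_t<0,\ G_{ss}<0\},$$

$$\rho^-=\inf_{\Gamma}\frac{s}{s+t},\qquad \rho^+=\inf_{\Gamma^\circ}\frac{s}{s+t}.$$

An infimum over the empty set is taken to be $1$. When $\rho^-=\rho^+$ we write $\rho$ for the common value. Note that

$$G_s=K(s)+K(t)+(s+t)K'(s),\qquad G_t-G_s=(s+t)\{K'(t)-K'(s)\},$$

and $G_{ss}=2K'(s)+(s+t)K''(s)$.

**Theorem 3.2.** Assume **A1**–**A5**. For every $\eta>0$ there is a $d_0=d_0(K,f,\eta)$ such that, for $d\ge d_0$ and $B\ge2d\|K'\|_\infty/K(0)$,

$$d^2q\{(\rho^++\eta)d\}\le\liminf_{n\to\infty}R_n\le\limsup_{n\to\infty}R_n\le d^2q\{(\rho^--\eta)d\}.\tag{3}$$

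For the local constant M-smoother, (3) holds with both constants replaced by $1$.

**Remark:** The constants do not depend on $f$ or $L$. For normal errors and $\rho^-=\rho^+$, (3) says that the limiting risk is $q(d)^{\rho^2+o(1)}$ as $d\to\infty$. A point with $G_t<0$ describes a ramp that would gain by reducing $t$, but would lose contact with the other level if $t$ fell below $\lambda_i$. This is how the corner holds it in place.

The upper bound requires control of all local maxima of $F_\lambda$, including those of very small height. Put $y(u)=\alpha+\beta u-dI(u>\lambda)$. Call $(\alpha,\beta)$ a *weak maximizer* if $F_\lambda$ has zero gradient and a negative semidefinite Hessian there. Equivalently, for every affine function $\ell$,

$$\int_{-1}^1\ell Kf'(y)\,du=0,\qquad \int_{-1}^1\ell^2Kf''(y)\,du\le0.\tag{4}$$

**Lemma 3.3.** Under **A2**, **A4** and **A5** there is a $C_0=C_0(K,f)$ with the following property. Let $d\to\infty$ along a sequence, and let $(\alpha,\beta)$ be weak maximizers of $F_\lambda$, $\lambda\in[0,1]$, such that

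$$\lambda\to\lambda^*,\qquad \alpha/d\to\xi\in(-1,1),\qquad |\alpha|>C_0f(d-3).$$

Then $\xi=s/(s+t)$ for some $(s,t)\in\Gamma$ with $t\ge\lambda^*$. If $t>\lambda^*$, then also $K'(s)=K'(t)$.

**Proof:** We use the following consequences of **A5**.

- We have $xf'(x)<0$ for $x\ne0$, and $|xf'(x)|\ge cx^2$ on bounded sets.
- The density decays exponentially. For large $x$, $|f'(x)|$ is decreasing and at most $f(x-1)$.
- The function $x^2f''(x)$ is integrable with integral $2$, and

$$x^2f''(x)\ge-C|xf'(x)|\quad\text{for all }x.\tag{5}$$

We pass to subsequences freely.

*Step 1: signs.* If $y$ has at most one sign change on $(-1,1)$, some nonzero affine $\ell$ has $\ell y\ge0$, and (4) forces $y=0$ almost everywhere. This would give $\alpha=0$, which is excluded. So $y$ changes sign at least twice, which requires $\lambda<1$ and $\beta>0$. With $u_0=-\alpha/\beta$ and $u_1=(d-\alpha)/\beta$, it also requires

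$$u_0<\lambda<u_1,\qquad\text{and}\qquad u_0>-1\ \text{ or }\ u_1<1 .$$

*Step 2: the line must nearly reach the other level.* Suppose that $\alpha+\beta\le(1-\gamma)d$ for a fixed $\gamma>0$. Then $u_1>1$, so $-1<u_0<\lambda$ and $|\alpha|<\beta\le2d$. Taking $\ell=\alpha+\beta u$ in (4) gives

$$\int_{-1}^\lambda K|yf'(y)|\,du\le2\beta\,|f'(d-\alpha-\beta)|.\tag{6}$$

The right side is exponentially small in $d$.

On at least one side of $u_0$, the interval $(-1,\lambda)$ extends a distance $1/2$ or more. If $\beta\ge1$, the points on that side with $1/8\le|y|\le1/4$ contribute at least $c\beta^{-k-1}\ge c(2d)^{-k-1}$ to the left side of (6). This is impossible for large $d$.

Hence $\beta<1$, and the left side is at least $c\int_{-1}^0Ky^2\,du\ge c'\beta^2$. It follows that $|\alpha|<\beta\le C|f'(d-2)|\le Cf(d-3)$, with $C$ independent of $\gamma$. Choosing $C_0=C$ gives a contradiction. Therefore $\liminf(\alpha+\beta)/d\ge1$.

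*Step 3: first order conditions.* Now $\beta\to\infty$, the difference $u_1-u_0=d/\beta$ is bounded, $|u_0|\le d/\beta$, and $\limsup u_1\le1$. We may suppose that $u_0\to-s$ and $u_1\to t$, with $-s\le\lambda^*\le t\le1$. For $j=0,1$ set

$$p_j(u)=\beta f\{\beta(u-u_j)\},\qquad J_j=K(\lambda)p_j(\lambda),$$

$$A=\int_{-1}^\lambda Kp_0+\int_\lambda^1Kp_1,\qquad D_0=\int_{-1}^\lambda K'p_0,\qquad D_1=-\int_\lambda^1K'p_1 .$$

The $p_j$ are probability densities that concentrate at $u_j$, and the $D_j$ are bounded. Conditions (4) become

$$\int_{-1}^\lambda\ell Kp_0'+\int_\lambda^1\ell Kp_1'=0,\tag{7}$$

$$\int_{-1}^\lambda\ell^2Kp_0''+\int_\lambda^1\ell^2Kp_1''\le0.\tag{8}$$

Integrating (7) by parts with $\ell=1$ and with $\ell=u-\lambda$ gives

$$D_0-J_0=D_1-J_1,\qquad A=(\lambda-u_0)D_0+(u_1-\lambda)D_1+O(1/\beta).\tag{9}$$

If $s+t=0$, then (9) gives $A\to0$. But then $u_0\to0$ and $u_0<\lambda$ give $\liminf A\ge K(0)/2$. Hence $s+t>0$ and $\xi=s/(s+t)$. Since $\xi<1$, we have $t>0$.

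At least one $u_j$ stays away from $\lambda$, and its $J_j$ tends to zero. By (9) the other $J_j$ is bounded. Thus $(\lambda-u_j)J_j\to0$ for both $j$.

If $\lambda^*<1$, both $p_j(\lambda)$ are bounded, so $\beta|\lambda-u_j|\to\infty$ by the positivity of $f$. If $\lambda^*=1$, then $t=1$, the point $u_0$ stays away from $\lambda$, and $\int_\lambda^1Kp_1\to0$. In either case $A\to K(s)+K(t)$. By (9),

$$D_0-J_0=D_1-J_1\to D:=\frac{K(s)+K(t)}{s+t}.\tag{10}$$

As $t>0$, we have $\limsup D_1\le|K'(t)|$, and so $D\le|K'(t)|$.

We claim that $s>0$. If $D=0$, then $t=1$ and $s\ge1$. If $D>0$, then $\liminf D_0>0$, which forces $0\le s\le1$. Suppose that $s=0$. When $K'(0)=0$ this gives $D_0\to0$. When $K$ is strictly convex it gives $t|K'(t)|<K(0)-K(t)\le tD$. Both are contradictions. Hence $s>0$, and so $J_0\to0$ and $D_0\to D$.

*Step 4: a second order inequality.* From now on $\ell=u-u_1$. Put $s'=\min(s,1)$. Let $\chi$ be a smooth function with values in $[0,1]$, equal to one for $u\le-s'/2$ and to zero for $u\ge-s'/4$. Eventually $p_0''>0$ wherever $\chi<1$. Inserting $\chi$ and integrating by parts twice gives

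$$\int_{-1}^\lambda\ell^2Kp_0''\ \ge\ \ell(-1)^2|K'(1)|\,p_0(-1)+\int_{-1}^\infty(\chi\ell^2K)''p_0 .\tag{11}$$

Also, by dominated convergence,

$$\int_\lambda^1\ell^2Kp_1''=\int_{\beta(\lambda-u_1)}^\infty K(u_1+x/\beta)\,x^2f''(x)\,dx\to2K(t).\tag{12}$$

Here the lower limit tends to $-\infty$ if $t<1$, and the integrand tends to zero if $t=1$.

*Step 5: the case $D>0$.* We first show that $\beta(u_0+1)\to+\infty$. This is clear if $s<1$. If $s=1$, then $D_0\to D>0$ forces $K'(1)\ne0$, so $k=1$ and $K''$ is bounded on $(-1,0)$. By (8), (11) and (12), $p_0(-1)$ is bounded, whence $\beta|u_0+1|\to\infty$. A negative sign along a subsequence would give $D_0\to0$, so the claim holds.

It follows that $D=|K'(s)|$. This says that $G_s=0$, and $D\le|K'(t)|$ says that $G_t\le0$. Passing to the limit in (8), with (11) and (12), gives

$$0\ge(s+t)^2K''(s)+4(s+t)K'(s)+2K(s)+2K(t)=(s+t)G_{ss}.$$

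Thus $(s,t)\in\Gamma$.

If $t>\lambda^*$, then $J_1\to0$ and $D_1\to D$. The first paragraph of this step then applies with the two crossings interchanged and $\ell=u-u_0$. It gives $\beta(1-u_1)\to+\infty$, and so $D=|K'(t)|$.

*Step 6: the case $D=0$ is impossible.* Here $t=1$ and $s\ge1$. Put $N_r=\int_{-1}^\infty(1+u)^rp_0\,du$. By (8), (5) and (7),

$$\int_{-1}^\lambda\ell^2Kp_0''\le C\int_\lambda^1K|\ell p_1'|=C\int_{-1}^\lambda\ell Kp_0'\le C'N_{k-1}.\tag{13}$$

The last inequality follows by parts, since $\ell(\lambda)<0$ and $|(\ell K)'|\le C(1+u)^{k-1}$.

Let $k=1$. Then (11) and (13) give $p_0(-1)\le CN_0$. But $D_0=|K'(1)|N_0+o(1)$ tends to zero, so eventually $u_0<-1$. A log-concave density has a nondecreasing hazard rate, and hence $p_0(-1)/N_0\ge2f(0)\beta\to\infty$. This is a contradiction.

Let $k>1$. Then $(\chi\ell^2K)''\ge c(1+u)^{k-2}-C(1+u)^{k-1}$ for $u>-1$, so (11) and (13) give $N_{k-2}\le CN_{k-1}$. A log-concave location family has monotone likelihood ratio, so $N_{k-1}/N_{k-2}$ is nondecreasing in $u_0$. For any $\gamma>0$ we eventually have $u_0\le-1+\gamma$. At $u_0=-1+\gamma$ the ratio tends to $\gamma$ as $\beta\to\infty$. Hence $N_{k-1}/N_{k-2}\to0$, which is again a contradiction. ∎

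**Proof of Theorem 3.2:** The function $q$ is log-concave with $q(0)=1/2$. Therefore

$$q(x+x')\le2q(x)q(x'),\qquad x,x'\ge0.\tag{14}$$

In particular, factors that do not depend on $d$ can be absorbed into $\eta$ in (3).

*Lower bound.* Let $U$ be a trap throughout $\Lambda$, with $0<\alpha_1\le\alpha\le\alpha_2$ on $U$. By (2), $e_i\ge\min(\alpha_1,2\epsilon_i-\alpha_2)$ with probability tending to one. Hence

$$\liminf_{n\to\infty}\min_{\lambda_i\in\Lambda}\mathrm E[e_i^2]\ge x^2q(\alpha_2+x),\qquad 0<x\le\alpha_1.\tag{15}$$

Let $\lambda_0\ge0$, and let $(s_0,t_0)\in(0,1)^2$ be a strict local maximizer of $G$ on the half-plane $t\ge\lambda_0$, with value $G_0$. Every point of $\Gamma^\circ$ is of this kind, with $\lambda_0=t_0$. Use the coordinates $(\alpha,\beta)=(ds/w,\,d/w)$, where $w=s+t$. On a small closed disc $V$ centred at $(s_0,t_0)$, a change of variable gives, as $d\to\infty$,

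$$dF_\lambda=w\{K(s)+K(t)\,P(t+w\epsilon/d>\lambda)\}+o(1),\tag{16}$$

uniformly on $V$ and in $\lambda\in[0,1]$.

For $V$ small enough there is a $\gamma>0$ such that

$$wK(s)\le G_0-\gamma\ \text{ on }V,\qquad G\le G_0-\gamma\ \text{ on }\partial V\cap\{t\ge\lambda_0-\gamma\}.$$

Choose $\kappa\in(0,\gamma/2)$ so that $(s_0,t_0+2\kappa)\in V$ and $G(s_0,t_0+2\kappa)>G_0-\gamma/2$. Let $|\lambda-\lambda_0|\le\kappa$. The probability in (16) tends to one at $(s_0,t_0+2\kappa)$, and to zero where $t\le\lambda_0-\gamma$. So for large $d$ the maximum of $F_\lambda$ on $V$ exceeds its maximum on $\partial V$.

The equation $G_s=0$ implies $2K(0)-w\|K'\|_\infty\le w\|K'\|_\infty$ at $(s_0,t_0)$. Hence $\beta<B$ on a small $V$, and $V$ is a trap.

Put $\rho_0=s_0/(s_0+t_0)$ and let $\eta<\rho_0/2$. Take $V$ so small that $|\alpha/d-\rho_0|\le\eta$ on it. Then (15) with $x=\eta d$ gives

$$\liminf_{n\to\infty}R_n\ge c\,d^2q\{(\rho_0+2\eta)d\},$$

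with $c$ independent of $d$. This proves the lower bound when $\Gamma^\circ$ is not empty.

For large $d$, the unit disc centred at $(\alpha,\beta)=(0,0)$ is a trap for all $\lambda\in[0,1]$. Indeed, on its boundary,

$$F_\lambda(0,0)-F_\lambda(\alpha,\beta)\ge\int_{-1}^0K(u)\{f(0)-f(\alpha+\beta u)\}\,du-f(d-2)\ge c .$$

In the same way, the unit disc centred at $(d,0)$ is a trap for $\lambda\le1/2$. With (15), the latter gives the lower bound when $\Gamma^\circ$ is empty.

*Upper bound.* We have $\rho^->0$. For if $K'(0)=0$, the equation $G_s=0$ keeps $s$ away from zero, and if $K$ is strictly convex, then $t\le s$ on $\Gamma$. Let $\eta<\rho^-/2$.

By Lemma 3.3, for large $d$ no $F_\lambda$ has a weak maximizer in

$$\{2C_0f(d-3)\le|\alpha|\le(\rho^--\eta)d,\ |\beta|\le B\}.$$

On this set, consider the norm of the gradient plus the positive part of the largest Hessian eigenvalue. By compactness it has a positive lower bound, uniformly in $\lambda$. So by (1), outside an event of probability $O(n^{-2})$, no $F_{ni}$ has a local maximizer in the set, and each has one in the unit disc.

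Then (2) gives $|e_i|\le2|\epsilon_i|+1$. Moreover, $|e_i|\le2C_0f(d-3)$ unless $2|\epsilon_i|+1\ge(\rho^--\eta)d$. We always have $|\hat m(x_i)|\le\max_j|Y_j|+B+g$, and $\mathrm E[\max_jY_j^4]=O(n)$. By the Cauchy–Schwarz inequality, the exceptional event contributes $o(1)$ to the risk. Hence

$$\limsup_{n\to\infty}\max_{\lambda_i<1}\mathrm E[e_i^2]\le4C_0^2f(d-3)^2+\mathrm E\big[(2|\epsilon|+1)^2;\ 2|\epsilon|+1\ge(\rho^--\eta)d\big].$$

By (14) and $f(d-3)\le q(2d-8)$, this is at most $d^2q\{(\rho^--2\eta)d\}$ for large $d$.

*Local constant fit.* The limiting score is $\pi f(\alpha)+(1-\pi)f(\alpha-d)$, where $\pi=\int_{-1}^\lambda K\ge1/2$. At a weak maximizer, $f''(\alpha)\le0$ or $f''(\alpha-d)\le0$. So $\alpha$ is within a bounded distance of $0$ or $d$. In the first case, $|f'(\alpha)|\le|f'(d-\alpha)|$ gives $|\alpha|\le Cf(d-C)$. For large $d$, the interval $[-1,1]$ is a trap for all $\lambda$, and $[d-1,d+1]$ is one for $\lambda\le1/2$. The arguments above now give (3) with both constants equal to $1$. ∎

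## 4 Results for particular kernels

### 4.1 Values of the constant

**Theorem 4.1.**

(a) For the Epanechnikov kernel, $\rho=1/4$. For $K\propto(1-u^2)^k$ with $k>1$,

$$\rho=\{1+e^{2(k-1)v_k}\}^{-1},$$

where $v_k$ is the positive root of $\sinh\{(2k-1)v\}=(2k+1)\sinh v$.

(b) Let $K$ satisfy **A2**, and let $u^*$ maximize $uK(u)$. If $(\log K)''(u^*)<0$ and $K''(u^*)\ne0$, then $\rho^+\le1/2$.

(c) For the hyperbolic kernel $K\propto(1-|u|)/(1+M|u|)$, we have $\rho=1/2$ if $0<M<3$ and $\rho=1$ if $M>3$.

**Remark:** Some values are listed below. The last column is the power of $q(d)$ in the limiting risk for normal errors.

| Kernel | $\rho$ | $\rho^2$ |
|---|---|---|
| Biweight | $(3-\sqrt3)/6\approx0.211$ | $0.045$ |
| Triweight | $0.231$ | $0.053$ |
| Epanechnikov | $1/4$ | $1/16$ |
| Hyperbolic, $0<M<3$ | $1/2$ | $1/4$ |
| Hyperbolic, $M>3$ | $1$ | $1$ |

The last kernel costs little by the classical criterion $(\int u^2K)^{1/2}\int K^2$. This equals $0.311$ for $M=4$, against the optimal $0.268$, which is an efficiency of 86%.

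**Proof:** (a) For the Epanechnikov kernel, $G_{ss}<0$ throughout $(0,1]^2$. The equation $G_s=0$ reads $3s^2+2st+t^2=2$, and $G_t\le0$ then means $t\ge s$. Therefore

$$\Gamma=\Big\{(s,t):\ s=\tfrac13\big(\sqrt{6-2t^2}-t\big),\ 3^{-1/2}\le t\le1\Big\},\tag{17}$$

and $\Gamma^\circ$ is the same arc without its endpoints. Along the arc, $s/(s+t)$ decreases from $1/2$ to $1/4$.

Let $k>1$. We shall find points of $\Gamma^\circ$ with $s<t$, so only such points matter for the infima. For them $t=1$ is excluded, because $K'(1)=0>K'(s)$. The substitution

$$\theta=s/t,\qquad z=(1-t^2)/(1-s^2)$$

maps $\{0<s<t<1\}$ bijectively onto $(0,1)^2$, with $t^2=(1-z)/(1-z\theta^2)$. The conditions $G_s=0$ and $G_t\le0$ become

$$\frac{\theta}{1-\theta}=\frac{1+z^k}{2k(1-z)},\qquad \theta\le z^{k-1}.$$

They imply $G_{ss}<0$. Indeed, $|K'|$ is strictly unimodal on $(0,1)$ and $|K'(t)|\ge|K'(s)|$, so $K''(s)\le0$.

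Eliminating $\theta$ turns the inequality into $1-z^{2k-1}\le(2k+1)(z^{k-1}-z^k)$. With $z=e^{-2v}$, this is

$$\sinh\{(2k-1)v\}/\sinh v\le2k+1 .$$

The left side increases strictly from $2k-1$ to infinity. So $\Gamma$ corresponds to $v\le v_k$ and $\Gamma^\circ$ to $v<v_k$. As $\theta$ increases with $z$, its infimum on either set is $e^{-2(k-1)v_k}$. Finally, $s/(s+t)=\theta/(1+\theta)$.

(b) At $(u^*,u^*)$ we have $G_s=G_t=0$ and

$$G_{ss}=G_{tt}=-2K^2(\log K)''/K'<0,\qquad G_{st}=2K'<0,\qquad G_{ss}-G_{st}=2u^*K''\ne0 .$$

The equation $G_s=0$ defines a curve $s=\phi(t)$ through this point. There the derivative of $G_t\{\phi(t),t\}$ is $(G_{ss}^2-G_{st}^2)/G_{ss}\ne0$. Hence $G_t<0$ on one side, and points of $\Gamma^\circ$ converge to $(u^*,u^*)$.

(c) The kernel is strictly convex on $[0,1]$, so $t\le s$ on $\Gamma$ and $\rho^-\ge1/2$. Put $\nu=1/M$. Up to a positive factor, $K(u)=(1+\nu)/(u+\nu)-1$ on $[0,1]$, and

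$$G_s=\frac{(1+\nu)(\nu-t)}{(s+\nu)^2}+\frac{1+\nu}{t+\nu}-2,\qquad G_{ss}=\frac{2(1+\nu)(t-\nu)}{(s+\nu)^3}.$$

Thus $G_{ss}\le0$ means $t\le\nu$, and then $G_s\ge(M-3)/2$. For $M>3$ the set $\Gamma$ is therefore empty.

For $M<3$ we have $u^*=(\sqrt{1+M}-1)/M<\nu$. So $G_{ss}(u^*,u^*)<0$, and (b) gives $\rho^+\le1/2$. ∎

### 4.2 Where the error occurs

**Theorem 4.2.** Under the conditions of Theorem 3.2, let $K$ be the Epanechnikov kernel, and let $i=i_n$ satisfy $\lambda_i\to\lambda\in[0,1)$. Then (3) holds for $\mathrm E[e_i^2]$ in place of $R_n$, with $d_0$ depending also on $\lambda$, and with both constants replaced by

$$\rho_\lambda=\begin{cases}1/2&\text{for }\lambda\le3^{-1/2},\\[4pt] \dfrac{\sqrt{6-2\lambda^2}-\lambda}{\sqrt{6-2\lambda^2}+2\lambda}&\text{for }\lambda>3^{-1/2}.\end{cases}$$

**Remark:** At a high jump, the error is thus far larger near the outer ends of the jump region than beside the edge.

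**Proof:** Take the point of (17) with $t=\max(\lambda,3^{-1/2})$. It has $s/(s+t)=\rho_\lambda$, and it is the only point allowed by Lemma 3.3 when $\lambda^*=\lambda$. The upper bound follows as in Theorem 3.2.

This point is also a strict local maximizer of $G$ on $t\ge\lambda$. For $\lambda>3^{-1/2}$ it belongs to $\Gamma^\circ$. Otherwise it is a critical point with $G_{ss}=G_{tt}=2G_{st}<0$, so the Hessian is negative definite. The trap constructed from (16), together with (15), gives the lower bound. ∎

### 4.3 The triangular kernel

The member $M=0$ of the hyperbolic family falls outside **A2**. Its function $G$ is constant along the ridge $s+t=1$, so exponentially small terms decide where the ramp lies.

**Theorem 4.3.** Assume **A1** and **A3**. Let $K(u)=(1-|u|)_+$, and let the errors be $N(0,\sigma^2)$. For every $\eta>0$, all sufficiently large $d$ and $B\ge2d$,

$$\liminf_{n\to\infty}R_n\ge d^2q(\eta d).$$

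**Remark:** For this kernel the effective height is a vanishing fraction of $d$.

**Proof:** Fix $\gamma\in(0,1/10)$ and let $|\lambda-(1-4\gamma)|\le\gamma/4$. In the coordinates of (16), let

$$U=\{\gamma\le s\le3\gamma,\ |w-1|\le d^{-3}\}.$$

Put $\Psi(x)=\mathrm E(\epsilon-x)_+$. We use the identities

$$K(u)=1+u-2u_+\ \text{ on }[-1,\lambda],\qquad K(u)I(u>\lambda)=1-u+(u-1)_+-(1-u)I(u\le\lambda).$$

They give, uniformly on $U$,

$$\frac{dF_\lambda}{w}=2-w-\frac{\{2+o(1)\}\Psi(\beta s)-\Psi\{\beta(1-t)\}}{\beta}-\mathrm E\big[1-t-\epsilon/\beta;\ t+\epsilon/\beta\le\lambda\big].$$

The $o(1)$ accounts for $-s+\epsilon/\beta$ leaving $[-1,\lambda]$. That requires $|\epsilon|>\beta/2$, whereas $s<0.3$.

Since $\beta(1-t)=\beta s+O(d^{-2})$ and $\beta s$ is of order $d$, the ratio of the two values of $\Psi$ tends to one. Hence

$$1-dF_\lambda=(w-1)^2+\exp\Big[-\{1+o(1)\}\frac{d^2\min(s,\,t-\lambda)^2}{2\sigma^2}\Big].$$

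At $s=2\gamma$, $w=1$, the first term vanishes and the minimum is at least $7\gamma/4$. On the sides $s=\gamma$ and $s=3\gamma$, the minimum is at most $5\gamma/4+o(1)$. On the other two sides, the first term equals $d^{-6}$. So $U$ is a trap for large $d$.

On $U$ we have $\gamma d/2\le\alpha\le4\gamma d$. By (15), $\liminf R_n\ge cd^2q(5\gamma d)$ with $c$ independent of $d$. Choose $5\gamma<\eta$ and apply (14). ∎

## 5 Discussion and concluding remarks

Rue et al. (1997) found the local constant fit better on piecewise constant data, and they attributed spikes in the local linear fit to the variability from estimating a slope. Our results show a further mechanism near jumps. It belongs to the limiting score, so it persists as the sample grows. Its severity depends on the shape of $K$, and within the hyperbolic family the usable fraction of a high jump changes abruptly from one half to one as $M$ passes $3$.

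The ramps at a high jump have slope of order $d/h$ and limiting score of order $1/d$. They could be excluded by a tighter slope bound or by discarding shallow minima. Either rule needs a further threshold and may also discard steep or narrow parts of a true signal. The hyperbolic kernel with $M>3$ attains the full effective height however large the fixed constant $B$ is.

Apart from Theorem 3.1, the risk results let $n\to\infty$ before $d\to\infty$. We have not estimated $d_0$ or run simulations. For a general kernel we obtain the two bounds $\rho^-$ and $\rho^+$, and we have proved them equal only for the families in Theorem 4.1(a) and (c). All results concern one jump in one dimension and the nearest intercept rule. Windows containing several jumps, and local planes in images, offer more corners to hold a ramp, and we make no claim that the hyperbolic kernel suffices there.
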